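# Smooth paths with exactly Brownian increments and Lévy areas at all separated times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Virtual Brownian Tree of Jelinčič, Foster and Kidger returns Brownian increments and two time integrals with exactly the right joint law, at any query times that are at least $\varepsilon$ apart. We ask whether a smooth path can have this property. It can, in a strong sense. For every dimension, depth $N$ and tolerance $\varepsilon$, we construct a random $C^\infty$ path whose iterated integrals of length at most $N$ have exactly the joint law of those of Brownian motion, over every $\varepsilon$-separated partition.

Such a path cannot be Gaussian once space-space Lévy area is included. For time integrals alone it can, and we give a single-seed generator of $C^k$ paths with query cost $O(\log(1/\varepsilon))$.

As an application, ODEs driven by our smooth noise approximate the finite-dimensional distributions of noncommutative SDEs to any prescribed order, uniformly over all separated times.

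## 1 Introduction

This paper is about how much of the roughness of Brownian motion (BM) can be detected by a solver whose steps are never shorter than $\varepsilon$.

Jelinčič, Foster and Kidger [JFK24, Theorem 4.2] proved that their Virtual Brownian Tree (VBT) gives the increments $W$, space-time Lévy areas $H$ and space-time-time Lévy areas $K$ their exact joint law at any $\varepsilon$-separated times. This is much stronger than exactness on a grid, because the times may slide continuously. Their output has two peculiarities. First, the path has square-root cusps at the vertices of the tree. Second, the returned areas are not those of the returned path: in [JFK24, Theorem 3.6], $H$ involves a Gaussian variable on which the path does not depend.

Is either feature forced? That is, **can the ordinary iterated integrals of a smooth path be exactly Brownian at all $\varepsilon$-separated times?**

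A small example suggests that they might. The $C^1$ path defined by
$$\dot w_t=\frac{1+\sqrt2}{\varepsilon}\,(W_t-W_{t-\varepsilon/2})+\frac{1-\sqrt2}{\varepsilon}\,(W_{t-\varepsilon/2}-W_{t-\varepsilon})$$
has exactly Brownian increments at such times. Indeed, the primitive $\Phi$ of its kernel satisfies $\int_0^\varepsilon\Phi(1-\Phi)=0$, which makes the variances correct and adjacent increments uncorrelated. However, no Gaussian example can reproduce space-space Lévy area (Proposition 3.2).

Our main result, Theorem 3.1, answers the question positively for all iterated integrals up to any fixed depth, in any dimension. The path is $C^\infty$, and its length over a time $\varepsilon$ has the smallest possible order, $\sqrt\varepsilon$.

### 1.1 Structure of this paper

Section 2 gives definitions and related work. Section 3 proves the main theorem from two lemmas, whose proofs are in Appendix A. Section 4 treats time integrals by explicit Gaussian constructions that fit into the VBT. Section 5 applies the main theorem to SDEs.

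## 2 Related Work and Theoretical Background

**Exactness above a tolerance.** For a $C^1$ path $w$ in $\mathbb R^d$, put $w^0_t=t$. Its depth-$N$ signature $S_{s,t}(w)$ is the collection of integrals
$$\int_{s<r_1<\dots<r_k<t}dw^{i_1}_{r_1}\cdots dw^{i_k}_{r_k},\qquad k\le N,\quad i_1,\dots,i_k\in\{0,\dots,d\}.$$
For a BM $W$ we use Stratonovich integrals. Depth 3 contains $W$, $H$, $K$ and the space-space Lévy area $A$. For continuous $w$ we also write $Y^m_{s,t}(w)=\big(\int_s^t(r-s)^j\,dw_r\big)_{0\le j<m}$. Thus $Y^3$ is a linear reparametrisation of $(W,H,K)$.

**Definition 2.1 ($\varepsilon$-exactness).** Deterministic times $0\le t_0<\dots<t_n$ are *$\varepsilon$-separated* if all their gaps are at least $\varepsilon$. A random path $w$ is *$\varepsilon$-exact to depth $N$* if, for all such times,
$$\big(S_{t_i,t_{i+1}}(w)\big)_{i<n}\overset d=\big(S_{t_i,t_{i+1}}(W)\big)_{i<n}.$$
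It is *$\varepsilon$-exact for $Y^m$* if the same holds with $Y^m$ in place of $S$.

**Matching on one grid.** The original VBT [LWCD20] is exact at dyadic times. Piecewise polynomials can match $Y^m$ on a given grid [FLO20], and piecewise geodesics can match signatures on a given grid [FV10]. See [FL15] for a related coupling approach. These constructions make no exactness claim off the grid. The closest result we know that does is the one in [JFK24].

**Mimicking.** Fake Brownian motions are martingales with Brownian one-time marginals [Ole08, BLPS21]. The weak Brownian motions of [FWY00] match all $k$-time marginals. Here the number of times is unrestricted, and their spacing is restricted instead.

We borrow two tools: Nelson's current velocity [Nel67], and jump rates equal to a current divided by a density, as in Bell [Bel86]. Prescribing marginals together with an endpoint coupling, as we do in Section 3.3, is the setting of Brenier's generalised flows [Bre89].

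### 2.1 Brownian motion on the signature group

Signatures lie in the free step-$N$ nilpotent group $G$ with generators $e_0,\dots,e_d$, and Chen's relation reads $S_{s,u}=S_{s,t}S_{t,u}$ [FV10]. We use exponential coordinates $z=(t,y)$, where $t$ is the coefficient of $e_0$, and write $G_t$ for the slice at time $t$. The group operations are polynomial. Left and right translations preserve Lebesgue measure, both on $G$ and between slices.

Let $V_i$ be the left-invariant vector field of $e_i$. The fields $V_1,\dots,V_d$ are tangent to the slices. Let $D_\eta$ be the dilation that multiplies $e_0$ by $\eta$ and the other generators by $\sqrt\eta$.

The process $B_t=S_{0,t}(W)\in G_t$ has generator $V_0+\frac12\sum_{i\ge1}V_i^2$ and independent increments $B_{s,t}=B_s^{-1}B_t$. It satisfies $(B_{\eta t})_t\overset d=(D_\eta B_t)_t$ and the parabolic Hörmander condition. We use the following standard consequences of Malliavin calculus [Nua06, Hai11]. The densities of the $B_t$ form a smooth function $p$ on $\{t>0\}$. This function is Schwartz on each slice, and $(\nabla_y\log p)(B_1)$ has all moments.

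Suppose $p(a^{-1}b)>0$. Put $f(z)=p(a^{-1}z)/p(a^{-1}b)$ and $g(z)=p(z^{-1}b)$. The *bridge* from $a$ to $b$ has density and flux
$$\rho=fg,\qquad F_i=\tfrac12(fV_ig-gV_if),\quad i=1,\dots,d.\tag{1}$$
Kolmogorov's forward and backward equations give
$$V_0\rho+\sum_{i\ge1}V_iF_i=0.\tag{2}$$

**Definition 2.2 (Flow).** A *flow* on $[\alpha,\beta]$ is a solution $(\rho,F)$ of (2), smooth for $\alpha<t<\beta$, such that:

- $\rho\ge0$ is continuous for $\alpha\le t\le\beta$ and has the same finite mass on each slice;
- $F=0$ wherever $\rho=0$;
- $|F_i|+|V_iF_i|\le C_k(1+|y|)^{-k}$ for every $k$, uniformly in $t$.

Its *velocity* is $F/\rho$.

**Lemma 2.3 (Mixtures of bridges).** Let $\Phi\ge0$ be Schwartz on $G_\alpha\times G_\beta$. Mixing (1) over endpoints $(x,x')$ with weight $\Phi(x,x')p(x^{-1}x')\,dx\,dx'$ gives a flow. Viewing it as a mixture of bridges over a subinterval gives the same flux there.

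*Proof.* For $z,z'\in G_t$ let $\Xi(z,z')=\mathbb E\,\Phi(zB_{\alpha,t}^{-1},z'B_{t,\beta})$. Then $\rho$ and $F_i$ are the restrictions of $\Xi$ and $\frac12(V_i'-V_i)\Xi$ to $z=z'$, where $V_i'$ acts on $z'$. Since $B$ has all moments, $\Xi$ is Schwartz uniformly in $t$. Since $\Xi\geq0$, its first derivatives vanish at its zeros. The last claim follows from Chapman–Kolmogorov and the bilinearity of (1). ∎

For a path $Z$ on $[0,1]$ and $t\in(\alpha,\beta)=(2^{-k-1},2^{-k})$, let $v_t(Z)$ be the velocity at $Z_t$ of the bridge from $Z_\alpha$ to $Z_\beta$. Scaling gives $\|v_t(B)\|_q\le C_q\big((t-\alpha)^{-1/2}+(\beta-t)^{-1/2}\big)$. Summing over $k\geq0$,
$$\int_0^1t^{-1/4}\|v_t(B)\|_q\,dt<\infty.\tag{3}$$
Throughout, $q\geq1$ is an integer, and $C_q$ depends only on $q$, $d$ and $N$.

## 3 Exact smoothing of Brownian motion and Lévy area

### 3.1 The main result

**Theorem 3.1 (Smooth $\varepsilon$-exact paths).** For all $d,N\ge1$ and $\varepsilon>0$, there is a random $C^\infty$ path $w:[0,\infty)\to\mathbb R^d$ which is $\varepsilon$-exact to depth $N$ and satisfies
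$$\Big\|\int_t^{t+\varepsilon}|\dot w_r|\,dr\Big\|_q\le C_q\sqrt\varepsilon\qquad\text{for all }t\geq0\text{ and all }q.$$

The depth must be finite, since the $Y^m_{s,t}$ for all $m$ together determine the increments of the path on $[s,t]$. When $d,N\ge2$, the path must also be non-Gaussian. This follows from the next result, because an $\varepsilon$-exact path has centred increments.

**Proposition 3.2 (Gaussian obstruction).** The space-space Lévy area of a centred Gaussian element of $H^1([0,1];\mathbb R^2)$ never has the Brownian law.

*Proof.* Area is a bounded quadratic form on $H^1$, and a Gaussian covariance operator is trace class. So the area has the law of $\sum_k\lambda_k\xi_k^2$, with independent standard normals $\xi_k$ and $\sum|\lambda_k|<\infty$. Its characteristic function satisfies
$$-\log|\varphi(\theta)|=\tfrac14\sum_k\log(1+4\theta^2\lambda_k^2)=o(\theta)\quad\text{as }\theta\to\infty,$$
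by dominated convergence and $\log(1+x^2)\le|x|$. For BM, Lévy's formula gives $\varphi(\theta)=1/\cosh(\theta/2)$. ∎

### 3.2 Smooth processes with prescribed marginals

Call a process on $[\alpha,\beta]$ *admissible* if it has the form $X_t=X_\alpha S_{\alpha,t}(w)$, where $X_\alpha\in G_\alpha$ and $w$ is smooth with all derivatives vanishing at both ends. Write $\ell(X)=\int|\dot w|$.

If the terminal law of one admissible process is the initial law of another, we *concatenate* them by conditioning the second on its starting point. The result is admissible, and each piece keeps its law.

**Lemma 3.3 (Realising a flow).** For every flow $(\rho,F)$ of mass one, there is an admissible process $X$ with density $\rho_t$ at every time $t$, such that
$$\|\ell(X)\|_q\le C_q\Big(1+\int_\alpha^\beta\|F/\rho\|_{L^q(\rho_t)}\,dt\Big)\qquad\text{for all }q.$$

Following the velocity field would leave corners at each concatenation. The proof, in Appendix A.1, instead keeps $w$ constant except during finitely many short pulses.

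### 3.3 Removing the singularity at a vertex

A cusp arises in the VBT because a bridge contracts to a point at each vertex. To cross a vertex smoothly, we need a smooth process with the correct *joint* law at two times on either side of it. We allow this process to have the wrong marginals in between, and cancel the error with a second process.

**Lemma 3.4 (Compensated crossing).** Let $Z$ be a bridge whose time interval contains $[0,1]$ in its interior. There are admissible processes $Q$ and $R$ on $[0,1]$ such that:

1. $(Q_0,Q_1)\overset d=(Z_0,Z_1)$;
2. $\frac12\mathrm{Law}(Q_t)+\frac12\mathrm{Law}(R_t)=\mathrm{Law}(Z_t)$ for every $t\in[0,1]$;
3. $\|\ell(Q)\|_q+\|\ell(R)\|_q\le C_q\big(1+\int_0^1t^{-1/4}\|v_t(Z)\|_q\,dt\big)$ for all $q$.

The proof is in Appendix A.2. Properties 1 and 2 imply $R_0\overset d=Z_0$ and $R_1\overset d=Z_1$. By left translation, the lemma applies on any unit interval.

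*Remark 3.5.* We apply both lemmas to data that depend on a Borel parameter. Their conclusions are Borel conditions on the parameter and on laws on a Polish path space, since rational $t$ suffice. The Jankov–von Neumann theorem [Kec95, Theorem 18.1] therefore lets us choose the laws as universally measurable functions of the parameter.

### 3.4 Matching the true distribution

*Proof of Theorem 3.1.* By Brownian scaling we may take $\varepsilon=4$.

**Random vertices.** Start $B$ at time $-1$ from $b_{-1}=\exp(-e_0)$. Split each block $[2k,2k+2]$, $k\ge0$, into two unit cells. An independent fair coin declares one cell *active* and the other *passive*. The vertex $b_k\in G$ is the value of $B$ at the midpoint of the active cell. Its time coordinate records the coin.

Let $J=[j,j+1]$ be either cell of block $k$. Consider three points: $b_{k-1}$, the value of $B$ at the midpoint of the *other* cell of the block, and $b_{k+1}$. Two consecutive points among these enclose $J$ in time. Let $Q^J$ and $R^J$ be the laws given by Lemma 3.4 for the bridge between those two points. Let $\bar Q^J$ and $\bar R^J$ be their conditional means given $(b_{k-1},b_{k+1})$. These definitions do not involve the $k$-th coin.

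By the Markov property, given $(b_{k-1},b_{k+1})$:

- (a) the endpoint law of $\bar Q^J$ is the law of $(B_j,B_{j+1})$;
- (b) the time-$t$ marginal of $\frac12(\bar Q^J+\bar R^J)$ is the law of $B_t$, for every $t\in J$.

**The process.** Given all the vertices, we construct $X$ in two stages.

First consider the stretch between two consecutive active cells, or between time 0 and the first active cell. It consists of zero, one or two passive cells. For each of them, $R^J$ refers to the bridge between the two vertices that enclose the stretch. Draw $X$ at the start of the stretch from the marginal of that bridge, and concatenate the $R^J$. Do this independently for different stretches.

Next fill each active cell $J$, independently, with a sample of $\bar Q^J$ conditioned on the endpoints $X_j,X_{j+1}$ already drawn. Given all the vertices, these endpoints are independent and have the correct bridge marginals. They therefore have the conditional law of $(B_j,B_{j+1})$, and by (a) the conditioning is well defined.

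Every piece is admissible, so $X_t=X_0S_{0,t}(w)$ for a $C^\infty$ path $w$.

**One query.** Let $J$ lie in block $k$, and condition on all vertices except $b_k$. If $J$ is active, then $(X_j,X_{j+1})$ has the endpoint law of $\bar Q^J$, so $X|_J$ has law $\bar Q^J$. If $J$ is passive, averaging $R^J$ over $b_k$ shows that $X|_J$ has law $\bar R^J$. By (b), $X_t$ has the same conditional law as $B_t$ for every $t\in J$.

**Many queries.** Let $t_0<\dots<t_n$ be 4-separated. The indices $k_i=\lfloor t_i/2\rfloor$ differ by at least 2. Condition on all vertices other than the $b_{k_i}$. The $b_{k_i}$ are then independent, and the law of each depends only on its two neighbours.

The value $X_{t_i}$ uses only $b_{k_i-1},b_{k_i},b_{k_i+1}$, together with the auxiliary randomness of the active cell of block $k_i$ and its two adjacent stretches. These sources of auxiliary randomness are disjoint for different $i$. Hence the $X_{t_i}$ are conditionally independent. So are the $B_{t_i}$, by the Markov property. The conditional marginals agree by the previous step, so
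$$(X_{t_0},\dots,X_{t_n})\overset d=(B_{t_0},\dots,B_{t_n}).$$
Taking group increments gives exactness.

**Length.** The unconditional law of $X|_J$ is $\frac12\mathbb E[Q^J+R^J]$. Average property 3 over the endpoints of the bridge. Minkowski's inequality and (3) give $\|\ell(X|_J)\|_q\le C_q$. ∎

## 4 Implementation

Theorem 3.1 is an existence result. For $Y^m$ there are explicit Gaussian constructions. The coordinates are independent, so we take $d=1$. As in [JFK24], we assume exact arithmetic and treat split seeds as independent.

### 4.1 An interpolation whose areas belong to its path

Let $I$ be the $(m-1)$-fold time integral of $W$. Its *jet* $(I,I',\dots,I^{(m-1)})$ is Markov and is linearly equivalent to $Y^m_{0,t}$. Given the jets at $s$ and $s+h$,
$$I(s+hr)=P(s+hr)+h^{m-1/2}\beta(r),\qquad 0\le r\le1.\tag{4}$$
Here $P$ is the Hermite interpolant of degree at most $2m-1$, and $\beta$ is an independent centred Gaussian process. This is the polynomial decomposition of [FLO20], integrated $m-1$ times.

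The process $U(x)=e^{-(m-1/2)x}I(e^x)$ is stationary. Gauss quadrature gives a symmetric measure with $m$ atoms that matches the moments of its spectral measure up to order $2m-2$. Let $\hat U$ be the real stationary Gaussian process with this atomic spectral measure. It uses $m$ standard normals. Set
$$\hat\beta(r)=\big(r(1-r)\big)^{m-1/2}\,\hat U\Big(\log\frac r{1-r}\Big).\tag{5}$$

For $m=3$, the variances $t^5/20$, $t^3/3$ and $t$ of the jet give the even spectral moments $\frac1{20}$, $\frac1{48}$ and $\frac{23}{192}$. Hence
$$\hat U(x)=\frac4{\sqrt{345}}\,\xi_0+\frac1{\sqrt{276}}\Big(\xi_1\cos\frac{\sqrt{23}\,x}2+\xi_2\sin\frac{\sqrt{23}\,x}2\Big).$$
This replaces the singular value decomposition in [JFK24] by a closed formula with the same number of normals.

**Theorem 4.1 (Consistent interpolation).** For each $r$, the jets of $\hat\beta$ and $\beta$ at $r$ have the same law. Consider a VBT with leaves of length at most $\delta$, which uses (4) with independent copies of $\hat\beta$ at midpoints and in leaves. It generates a continuous path that is $\delta$-exact for $Y^m$, and it returns the true time integrals of that path.

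*Proof.* We first check the time inversion identity $\beta\overset d=\big((1-r)^{2m-1}I(\frac r{1-r})\big)_r$; see also [Lac02]. The covariance of $I$ is
$$k(s,t)=k_0(s,t)+c_m(s-t)_+^{2m-1},$$
where $k_0$ is a homogeneous polynomial of degree $2m-1$ divisible by $s^m$. The transformed process has covariance $k\big(r(1-r'),r'(1-r)\big)$.

Fix $r'\in(0,1)$. Both this covariance and that of $\beta$ equal $c_m(r-r')_+^{2m-1}$ plus a polynomial in $r$ of degree at most $2m-1$. Both vanish to order $m$ at 0 and at 1. They therefore coincide.

Thus $\beta$ is given in law by (5) with $U$ in place of $\hat U$. The covariance of its jet at one time involves only spectral moments up to order $2m-2$. This proves the first claim.

The jet of $\hat\beta$ tends to zero at both ends, so the leaves join into a $C^{m-1}$ function. The path is its $(m-1)$-st derivative. The vertex jets have the correct law by induction on the level. Given these, distinct leaves are independent, both in the tree and for BM. Finally, no two $\delta$-separated times lie in the interior of one leaf. ∎

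### 4.2 Removing the cusps

**Theorem 4.2 (Smooth single-seed generator).** Fix $m,k\ge1$. For $0<\varepsilon\le\frac12$, there is a Gaussian $C^k$ path $w$ on $[0,1]$ which is $\varepsilon$-exact for $Y^m$. Each $Y^m_{s,t}(w)$ can be computed from a single seed in $O(\log(1/\varepsilon))$ operations and $O(1)$ memory. Without the computational requirement, $C^k$ can be replaced by $C^\infty$.

*Proof.* Let $\mathcal K$ be either $C_c^\infty(\mathbb R)$ or the space of compactly supported $C^k$ piecewise polynomials with rational knots. In this proof, hats denote Fourier transforms.

**Kernels.** Let $b$ be the autocorrelation of a probability density in $\mathcal K$. Define $\phi_0\in\mathcal K$ by $\hat\phi_0=1-(1-\hat b)^m$. The measure $(1-\hat\phi_0^2)\omega^{-2m}d\omega$ is positive and has finite moments up to order $2m-2$. No nonzero nonnegative polynomial integrates to zero against it. So its vector of even moments lies in the interior of the convex cone generated by the vectors $(\omega^{2j})_{j<m}$, $\omega\in\mathbb R$.

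Compactly supported $\psi$ with $\psi^{(m)}\in\mathcal K$ are dense in $H^{m-1}(\mathbb R)$. Their vectors $(\int\omega^{2j}|\hat\psi|^2)_{j<m}$ therefore generate a dense convex subcone, which contains that interior. Hence there are $\phi_l=\psi_l^{(m)}$, $1\le l\le L$, such that
$$\hat\theta(\omega)=\Big(1-\sum_{l=0}^L|\hat\phi_l(\omega)|^2\Big)\omega^{-2m}$$
has vanishing moments up to order $2m-2$.

Rescale all kernels by $\phi\mapsto\lambda^{-1}\phi(\cdot/\lambda)$, with $\lambda$ proportional to $\varepsilon$, so that they are supported in $[-\varepsilon/4,\varepsilon/4]$. Then $\theta\in C^{2m-2}$ has all these derivatives zero at 0. By Paley–Wiener, it is supported in $[-\varepsilon/2,\varepsilon/2]$.

**Exactness.** Put $w=\sum_l\phi_l*W^l$ for independent BMs $W^l$. Let $u_1,u_2$ be compactly supported piecewise polynomials of degree less than $m$, with breakpoints among $\varepsilon$-separated times $t_i$. Then
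$$\int u_1u_2-\mathbb E\Big[\int u_1\,dw\int u_2\,dw\Big]=\frac1{2\pi}\int\hat\theta\;\omega^m\hat u_1\;\overline{\omega^m\hat u_2}\;d\omega.$$
Each of $\omega^m\hat u_1$ and $\omega^m\hat u_2$ is a sum of terms $e^{-\mathrm i\omega t_i}$ times polynomials of degree less than $m$. So the right side is a linear combination of values $\theta^{(j)}(t_i-t_{i'})$ with $j\le2m-2$. All of them vanish, which proves exactness.

**Computation.** For piecewise polynomial kernels, all knots lie in $\delta\mathbb Z$, where $\delta\le\varepsilon/2$ is a fixed multiple of $\varepsilon$. We have $\int u_1\,dw=\sum_l\int\big(u_1*\phi_l(-\,\cdot)\big)\,dW^l$. These integrands are piecewise polynomials of degree below a fixed $m'$, with $\delta$-separated breakpoints.

Replace each $W^l$ by an independent tree from Theorem 4.1 on $[-1,2]$ that is $\delta$-exact for $Y^{m'}$. The joint law of the integrals is unchanged, and $w$ is still $C^k$. Each $Y^m_{s,t}(w)$ needs a bounded number of tree queries. ∎

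## 5 Application to ODE approximations of SDEs

Let $\sigma_0,\dots,\sigma_d$ be smooth vector fields, bounded together with all their derivatives. From a common initial point, consider
$$dX=\sigma_0(X)\,dt+\sum_{i\geq1}\sigma_i(X)\circ dW^i,\qquad \dot x=\sigma_0(x)+\sum_{i\geq1}\sigma_i(x)\,\dot w^i.$$
Matching signatures on a prescribed grid is known to give high order on that grid [FV10]. The noise of Theorem 3.1 gives it on all separated grids, and depends on neither the grid nor the equation.

**Corollary 5.1 (Wong–Zakai approximation of any order).** Let $N\ge2$ and $\varepsilon\le1$, and take $w$ from Theorem 3.1. For any $\varepsilon$-separated times $0=t_0<\dots<t_n\le T$, there is a coupling of $w$ and $W$ with
$$\big\|\max_i|x_{t_i}-X_{t_i}|\big\|_q\le C\,\varepsilon^{(N-1)/2}.$$
The constant depends on neither $\varepsilon$ nor the times.

*Proof.* Insert times until all gaps lie in $[\varepsilon,2\varepsilon)$. By exactness, we can couple $w$ and $W$ so that their signatures agree on every step. Let $\Phi_{s,t}$ be the flow of the SDE. We use two published estimates.

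- A rough differential equation differs over one step from its step-$N$ Euler approximation by at most a constant times the $(N+1)$-st power of the driver's homogeneous $p$-variation norm. This holds uniformly in the starting point [FV10, Chapter 10].
- The Lipschitz constants of $\Phi_{s,t}$, $s\le t\le T$, are bounded by one random variable $\Lambda$ with all moments [CLL13].

Apply the first with $p=1$ to $(t,w)$ and with $p=5/2$ to $(t,W)$. Both norms are $O(\sqrt\varepsilon)$ in every $L^q$, and the two Euler approximations coincide. So $\Delta_i=|\Phi_{t_i,t_{i+1}}(x_{t_i})-x_{t_{i+1}}|$ is $O(\varepsilon^{(N+1)/2})$ in every $L^q$.

Telescoping with the flow bounds the maximal error by $\Lambda\sum_i\Delta_i$. The sum has at most $T/\varepsilon$ terms, and Hölder's inequality finishes the proof. ∎

## 6 Discussion and open directions

No finite list of iterated integrals, observed at separated deterministic times, distinguishes BM from every smooth random path. Our results do not cover times chosen by inspecting the path, and the coupling in Corollary 5.1 depends on the times.

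The proof of Theorem 3.1 controls length but not higher derivatives, and it does not give an efficient sampler. It would be useful to have an explicit version for $(W,H,K,A)$ with the query cost of Theorem 4.2. By Proposition 3.2, it cannot be a linear function of Gaussian variables.

## References

[Bel86] J. S. Bell. Quantum field theory without observers. *Phys. Rep.* 137, 1986.

[BLPS21] M. Beiglböck, G. Lowther, G. Pammer, W. Schachermayer. Faking Brownian motion with continuous Markov martingales. arXiv:2109.12927.

[Bre89] Y. Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. *J. Amer. Math. Soc.* 2, 1989.

[CLL13] T. Cass, C. Litterer, T. Lyons. Integrability and tail estimates for Gaussian rough differential equations. *Ann. Probab.* 41, 2013.

[FL15] G. Flint, T. Lyons. Pathwise approximation of SDEs by coupling piecewise abelian rough paths. arXiv:1505.01298.

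[FLO20] J. Foster, T. Lyons, H. Oberhauser. An optimal polynomial approximation of Brownian motion. *SIAM J. Numer. Anal.* 58, 2020.

[FV10] P. Friz, N. Victoir. *Multidimensional Stochastic Processes as Rough Paths.* Cambridge, 2010.

[FWY00] H. Föllmer, C.-T. Wu, M. Yor. On weak Brownian motions of arbitrary order. *Ann. Inst. H. Poincaré Probab. Statist.* 36, 2000.

[Hai11] M. Hairer. On Malliavin's proof of Hörmander's theorem. *Bull. Sci. Math.* 135, 2011.

[JFK24] A. Jelinčič, J. Foster, P. Kidger. Single-seed generation of Brownian paths and integrals for adaptive and high order SDE solvers. arXiv:2405.06464.

[Kec95] A. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[Lac02] A. Lachal. Bridges of certain Wiener integrals. In *Limit Theorems in Probability and Statistics II*, 2002.

[LWCD20] X. Li, T.-K. L. Wong, R. T. Q. Chen, D. Duvenaud. Scalable gradients for stochastic differential equations. *AISTATS*, 2020.

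[Nel67] E. Nelson. *Dynamical Theories of Brownian Motion.* Princeton, 1967.

[Nua06] D. Nualart. *The Malliavin Calculus and Related Topics.* Springer, 2006.

[Ole08] K. Oleszkiewicz. On fake Brownian motions. *Statist. Probab. Lett.* 78, 2008.

## A Proofs of results from Section 3

### A.1 Proof of Lemma 3.3

Fix a smooth nondecreasing $\varphi:[0,1]\to[0,1]$, equal to 0 near 0 and to 1 near 1. A *pulse* moves one coordinate of $w$ by $a\varphi(s/\delta)$, $0\le s\le\delta$. Its length is $|a|$. We identify it with its signature path $\gamma_s=S_{0,s}(w)$.

A *pulse system* is a family of pulses indexed by a $\sigma$-finite measure $\nu$, with launch densities $j_\gamma\ge0$ on $G$. Define
$$\mathrm{dep}(z)=\int j_\gamma(z)\,d\nu,\qquad \mathrm{arr}(z)=\int j_\gamma(z\gamma_\delta^{-1})\,d\nu,$$
$$\mathrm{occ}(z)=\int\!\!\int_0^\delta j_\gamma(z\gamma_s^{-1})\,ds\,d\nu,\qquad \mathrm{flux}(z)=\int\!\!\int_0^\delta j_\gamma(z\gamma_s^{-1})\,\dot w_s\,ds\,d\nu.$$
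When $\nu$ is finite and the $j_\gamma$ are uniformly smooth, differentiating $j_\gamma(z\gamma_s^{-1})$ in $s$ gives
$$V_0\,\mathrm{occ}+\sum_iV_i\,\mathrm{flux}_i=\mathrm{dep}-\mathrm{arr}.\tag{6}$$
A system *lies in* $U$ if every pulse launched from the support of its density stays in $U$.

**Lemma A.1 (Exact flux).** Fix $i\geq1$, $u\in C_c^\infty(G)$, $0<h\le1$ and $\kappa>0$. Let the open set $U$ contain $z\exp(se_i)$ for all $z\in\operatorname{supp}u$ and $|s|\le h$. Put $\|u\|_h=\|u\|_\infty/h+\|V_iu\|_\infty$. Then some system of pulses in direction $i$, of length at most $h$ and lying in $U$, satisfies (6) and
$$\mathrm{flux}_i=u,\qquad \mathrm{dep},\ \mathrm{arr}\le16\|u\|_h,\qquad \mathrm{occ}\le\kappa.$$

*Proof.* Write $T_su(z)=u(z\exp(-se_i))$. Averaging $u-T_au=\int_0^aT_sV_iu\,ds$ over $a\in(0,h)$ gives
$$u=\int_0^hT_s(u/h)\,ds+\frac1h\int_0^h\!\!\int_0^aT_sV_iu\,ds\,da.$$
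To remove the signs, take a smooth $0\le\zeta\le\|u\|_h$ that equals $\|u\|_h$ on $\operatorname{supp}u$ and is supported close to it. Add and subtract $\zeta$ in both integrands, and use
$$-\int_0^aT_s\zeta\,ds=\int_0^{-a}T_s(T_a\zeta)\,ds.$$
This yields $u=\int\!\int_0^aT_sj_a\,ds\,\nu(da)$. Here $\nu$ has mass 4 on $[-h,h]$, and the $j_a$ are uniformly smooth with $0\le j_a\le2\|u\|_h$. All the segments involved lie in the interior of a compact set $E\subset U$. Fix $h'\le h$ with $E\exp(se_i)\subset U$ for $|s|\le h'$.

Launch pulses of size $a$ and duration $\delta$ with density $j_a$. As $\delta\to0$, we have $\gamma_{\delta s}\to\exp(a\varphi(s)e_i)$ uniformly. Hence $\mathrm{flux}_i\to u$ in $C^1$, and $\mathrm{occ}\to0$ uniformly. Also $\mathrm{dep},\mathrm{arr}\le8\|u\|_h$. Choose $\delta$ so small that the system lies in $E$, that $\mathrm{occ}\le\kappa/2$, and that $u'=u-\mathrm{flux}_i$ satisfies $\|u'\|_{h'}\le\frac12\|u\|_h$.

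Repeat with $(u',h',\kappa/2)$, and so on, and take the union of the systems. All terms of (6) converge uniformly. ∎

*Proof of Lemma 3.3.* **Decomposing the flux.** We use three partitions:

- a partition of unity $\chi_n(y)\geq0$ by lattice translates of one bump function;
- a partition of unity $\theta_l(t)\geq0$ on $(\alpha,\beta)$, subordinate to open intervals $I_l\Subset(\alpha,\beta)$ that overlap at most twice;
- a dyadic decomposition $x=\sum_{k\in\mathbb Z}2^k\psi(2^{-k}x)$, with $\psi$ smooth and supported in $\{\frac12\le|x|\le2\}$.

For each $(i,n)$, put $u=\chi_nF_i$ and $\Lambda=\|u\|_\infty+\|V_iu\|_\infty$. By rapid decay, these constants are summable over $(i,n)$. Apply Lemma A.1 to each nonzero piece $u_{kl}=\theta_l2^k\psi(2^{-k}u)$, with
$$h=2^{k-2}/\Lambda\le1,\qquad U=\{t\in I_l,\ 2^{k-3}<|u|<2^{k+2}\}.$$
This is allowed because $u$ changes by at most $2^{k-2}$ along a segment of length $h$. We have $\|u_{kl}\|_h\le C\Lambda$. For fixed $(i,n)$, each point lies in at most ten of the sets $U$.

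Each $U$ is relatively compact in $\{\rho>0,\ \alpha<t<\beta\}$. We can therefore choose the constants $\kappa$ so that the union of all the systems satisfies
$$\mathrm{flux}=F,\qquad \mathrm{occ}\le\min(\tfrac12,t-\alpha)\,\rho,\qquad \int\mathrm{dep}<\infty,\qquad \int|a|\,j_\gamma\,d\nu\le C|F|.\tag{7}$$
The last bound holds because $h\Lambda\le2|u|$ on $U$, and its constant depends only on $d$. Both $\mathrm{dep}$ and $\mathrm{arr}$ are bounded.

Put $r=\rho-\mathrm{occ}\ge\rho/2$. Put $\lambda=\mathrm{dep}/r$, with $\lambda=0$ where $\rho=0$. The sum $\sum_{k,l}V_iu_{kl}$ converges boundedly to $V_iu$ almost everywhere. So (2) and (6) show that, along almost every integral curve of $V_0$, the function $r$ is Lipschitz and
$$r'=\mathrm{arr}-\lambda r,\qquad r(\alpha)=\rho(\alpha).$$
Duhamel's formula, applied on the intervals $[s,t]$ where $\lambda$ is integrable, gives
$$r(t)\ge\rho(\alpha)\,e^{-\int_\alpha^t\lambda}+\int_\alpha^t\mathrm{arr}(s)\,e^{-\int_s^t\lambda}\,ds.\tag{8}$$

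**The process.** Start a particle with law $\rho_\alpha$. While *resting*, it follows $V_0$, so $w$ is constant, and it launches the pulse $\gamma$ at rate $(j_\gamma/r)\,d\nu$. It completes each pulse and then rests again. While $r>0$, the probability of resting from $s$ to $t$ is at most $r(t)/r(s)$. So the particle almost surely launches before it meets a zero of $r$ at a time less than $\beta$.

Let $r_n$ be the density of the resting particle after at most $n$ pulses. By (8), $r_0\le r$. If $r_n\le r$, then the first $n+1$ launches have intensity at most $j_\gamma\,d\nu$. Their arrivals then have intensity at most $\mathrm{arr}$, and (8) gives $r_{n+1}\le r$. All these laws are absolutely continuous, so the exceptional curves play no role.

The expected number of pulses is thus at most $\int\mathrm{dep}<\infty$. The process is therefore defined up to time $\beta$ and is admissible. At each $t\in(\alpha,\beta)$, its density is at most $r+\mathrm{occ}=\rho$. Both have mass one, so they are equal. Continuity extends this to $t=\beta$.

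**Length.** Let $L_t$ be the total length of the pulses launched by time $t$. Its jumps are at most 1. By (7), its compensator satisfies $\tilde L_\beta\le2C\int(|F|/\rho)(X_t)\,dt$. Since $(L+a)^q-L^q\le qa(L+1)^{q-1}$ for $0\le a\le1$, after localisation we have
$$\mathbb E L_\beta^q\le q\,\mathbb E\big[(L_\beta+1)^{q-1}\tilde L_\beta\big].$$
Hölder's inequality gives $\|L_\beta\|_q\le C_q(1+\|\tilde L_\beta\|_q)$, and Minkowski's inequality finishes the proof. ∎

### A.2 Proof of Lemma 3.4

**Lemma A.2 (A local section).** There is an open set $\mathcal O\subset G_1$ with $\mathbb P(B_1\in\mathcal O)>0$, and a smooth map $\xi\mapsto w^\xi$ on $\mathcal O$, such that $S_{0,1}(w^\xi)=\xi$. The map takes values in a finite-dimensional space of smooth paths that are constant near 0 and near 1.

*Proof.* On a finite-dimensional space $E$ of such paths, $S_{0,1}$ is polynomial. The Zariski closure of its image is irreducible, and its dimension is the generic rank of the differential. Choose $E$ to maximise this dimension. Enlarging $E$ then leaves the closure unchanged, so it contains the signatures of all such paths.

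By approximation, it contains the signatures of piecewise linear paths, and hence $B_1$ almost surely. Since $B_1$ has a density, the closure is all of $G_1$. The differential is therefore onto at some point, and the implicit function theorem gives the map. The Stroock–Varadhan support theorem [FV10] gives $\mathbb P(B_1\in\mathcal O)>0$. ∎

Write $\gamma^\xi_s=S_{0,s}(w^\xi)$. Fix $\zeta\in C_c^\infty(\mathcal O)$ with $0\le\zeta\le\frac12$ and $c=\mathbb E\zeta(B_1)>0$. These choices depend only on $d$ and $N$.

*Proof of Lemma 3.4.* Let $\mu=fg$ be the density of $Z$, as in (1). On $[0,1]$, the law of $Z$ is that of $(xB_t)_t$ under the measure $f(x)g(xB_1)\,dx\,d\mathbb P$, where $x\in G_0$.

**Trials.** We shall choose powers of two $1=\eta_0>\eta_1>\cdots$ with $\eta_n\le4^{-4n}$, and cutoffs $0\le\chi_n\le1$ in $C_c^\infty(G_0\cap\{\mu>0\})$. Put $\xi_n=D_{\eta_n}^{-1}(Z_0^{-1}Z_{\eta_n})$. Given $Z$, run independent trials $n=1,2,\dots$ with success probabilities $\chi_n(Z_0)\zeta(\xi_n)$. Let $M$ be the first success.

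On $\{M=n\}$, we replace $Z$ on $[0,\eta_n]$ by the smooth path $Z_0\,D_{\eta_n}\gamma^{\xi_n}_{t/\eta_n}$, which has the same endpoints. Let $\mu^n$ and $\pi^n$ be the sub-probability densities, on this event, of $Z_t$ and of its replacement. They have equal mass, and they agree at $t=0$ and $t=\eta_n$. We claim that the choices can be made so that
$$\mathbb P(M=n)\ge\tfrac c2\,\mathbb P(M\ge n),\qquad \pi^n\le\mu^n+2^{-n-1}\mu\quad\text{for }0\le t\le\eta_n.\tag{9}$$

**Choosing the scales.** Suppose the first $n-1$ choices have been made, and put
$$\Psi_n=\prod_{j<n}\big(1-\chi_j(Z_0)\zeta(\xi_j)\big).$$
Choose $\chi_n$ with $\mathbb E[\chi_n(Z_0)\Psi_n]>\frac12\mathbb E\Psi_n=\frac12\mathbb P(M\ge n)$.

For $x\in G_0$ and $z$ with time in $[0,\eta_{n-1}]$, let $\Gamma(x,z)$ be $\chi_n(x)f(x)$ times the expectation of $\Psi_n\,g(Z_1)$. In this expectation, $Z_0$ is set to $x$ and the later values are those of an unconditioned BM started at $z$. The function $\Gamma$ is bounded, continuous, and smooth on each $G_0\times G_t$.

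Try $\eta_n=\eta$. For $z=(\eta s,y)$ with $0\le s\le1$,
$$\mu^n(z)=\mathbb E\big[\zeta(B_1)\,\Gamma(x,xD_\eta B_1)\big],\qquad x=z\,(D_\eta B_s)^{-1}.\tag{10}$$
The same formula with $x=z(D_\eta\gamma_s^{B_1})^{-1}$ gives $\pi^n(z)$. As $\eta\to0$, both converge to $c\,\Gamma\big((0,y),(0,y)\big)$ by dominated convergence. The convergence is uniform in $s$ and locally uniform in $y$.

For small $\eta$, the density $\pi^n$ is supported in a fixed compact neighbourhood of $\operatorname{supp}\chi_n$ on which $\mu$ is bounded below by a positive constant. This gives the second inequality in (9). Integrating (10) at $s=0$ shows that $\mathbb P(M=n)\to c\,\mathbb E[\chi_n(Z_0)\Psi_n]$, which gives the first. In particular, $M$ is finite and $\|M\|_q\le C_q$.

**The process $Q$.** Sample $(Z,M)$ and follow the replacement path on $[0,\eta_M]$. Given $(Z_0,M)$, the law of $Z$ on each $[\eta_j,\eta_{j-1}]$, $j\le M$, is a mixture as in Lemma 2.3. Indeed, its weight $\Phi$ is a product of a function of each endpoint. Both functions come from Schwartz functions by applying transition operators and multiplying by smooth functions that are constant outside a compact set, so both are Schwartz.

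Conditionally on $(Z_0,M)$, realise these flows by Lemma 3.3 and concatenate them. For $t\ge\eta_M$, the variables $Q_t$ and $Z_t$ then have the same law given $(Z_0,M)$. Taking $t=1$ proves property 1. The density of $Q_t$ is
$$\mu-\sum_n(\mu^n-\pi^n)\mathbf 1_{\{t<\eta_n\}}.\tag{11}$$

**The process $R$.** On $[0,\eta_n]$, both $\mu$ and $\mu^n$ are flows by Lemma 2.3. The weight for $\mu^n$ is $\Gamma(x,x')\zeta(D_{\eta_n}^{-1}(x^{-1}x'))$, which is smooth and compactly supported.

The density $\pi^n$ is also a flow. It is a mixture of compactly supported smooth densities, each transported along a path from a compact family of smooth paths. Its flux is at most $C\eta_n^{-1/2}\pi^n$. By (9),
$$\rho^n=\mu+2^n(\mu^n-\pi^n)\qquad\text{satisfies}\qquad\tfrac12\mu\le\rho^n\le2^{n+1}\mu.$$
Where $\rho^n=0$, all three densities vanish, and so do their fluxes. So $\rho^n$, with the same linear combination of fluxes, is a flow of mass one.

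Choose $n\geq1$ with probability $2^{-n}$. By Lemma 3.3, realise $\rho^n$ on $[0,\eta_n]$ and $\mu$ on $[\eta_n,1]$, and concatenate them to obtain $R$. The density of $R_t$ is (11) with the sign of the sum reversed. This proves property 2.

**Lengths.** The trials depend on $Z$ only at time 0 and at powers of two. Given those values, $Z$ is still a bridge between consecutive powers of two, whatever the outcomes of the trials. By Lemma 2.3, the flows used for $Q$ therefore have velocity $\mathbb E[v_t(Z)\mid Z_t,Z_0,M]$. The replacement path has bounded length. Lemma 3.3, with Jensen's and Minkowski's inequalities, gives
$$\|\ell(Q)\|_q\le C_q\Big(\|M\|_q+\int_0^1\|v_t(Z)\|_q\,dt\Big).$$

For the same reason, the fluxes of $\mu$ and $\mu^n$ at $z$ are bounded by $\mu(z)\,\mathbb E\big[|v_t(Z)|\,\big|\,Z_t=z\big]$. The flux of $\pi^n$ is at most $2C\eta_n^{-1/2}\mu$. By the bounds on $\rho^n$, its velocity has $L^q(\rho^n_t)$ norm at most
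$$C\,4^n\big(\|v_t(Z)\|_q+\eta_n^{-1/2}\big).$$
For $t\le\eta_n\le4^{-4n}$ we have $4^n\le t^{-1/4}$, and also $4^n\eta_n^{1/2}\le1$. Lemma 3.3 now gives the bound in property 3 for $R$ conditionally on $n$, uniformly in $n$. ∎
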